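# Reciprocity of the biases in sample and prediction principal component scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** In spiked covariance models, sample principal component scores are asymptotically stretched, and prediction scores are shrunk by the reciprocal factor. We show that this reciprocity requires neither spikes nor a limit. It amounts to the equality of two correlations with the true scores, one in the sample and one for a new observation. For every normal population, every dimension and every pair of components, the mean absolute difference of these correlations is at most $C\log\log n/\sqrt n$. This rate is optimal up to the factor $\log\log n$. The mean correlations also satisfy an exact identity, which bounds the advantage of the sample scores by the chance correlation of two independent vectors. Consequently, a single data-driven factor adjusts both kinds of scores whenever the sample scores are appreciably better than chance.

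## 1. Introduction

A principal component analysis produces two kinds of scores. The *sample scores* belong to the observations from which the components were computed, and the *prediction scores* belong to new observations. Regression and classification rules are fitted to the first kind and applied to the second, so the relation between them matters.

Jung (2022) described this relation for a model with $m$ diverging variances, as the dimension $d$ grows and the sample size $n$ stays fixed. After a common rotation, the true scores are multiplied by a diagonal matrix $S$ in the sample and by $S^{-1}$ in prediction. The two factors have different sources: an inflated eigenvalue and an inconsistent direction. We ask why they are reciprocal, and whether they remain so when the model is abandoned.

The question can be stated without reference to a model. The product of the stretching and shrinking factors equals $r/q$, where $r$ is the correlation of the sample scores with the true scores and $q$ is the corresponding correlation for a new observation. Reciprocity therefore says that *sample scores and prediction scores are equally accurate*, however different their scales. The limits of $r$ and $q$ in Theorem 2 of Jung (2022) agree when $m=1$ and differ in general when $m>1$.

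In Section 2 we prove that $r$ and $q$ agree at nearly the parametric rate for every normal population, and we give an exact formula for the difference of their means. Section 3 applies these results to bias adjustment. Section 4 checks the formula and its sharpness in examples.

Several earlier results are related. In spiked models with $d/n\to\gamma$, equality of the limits of $r$ and $q$ can be read from the formulas of Lee, Zou and Wright (2010) and Dey and Lee (2019). Closest in spirit are Dobriban, Leeb and Singer (2020) and Leeb and Romanov (2021), who found that optimal in-sample and out-of-sample denoisers have the same limiting error in such models. The variance of prediction scores was studied by Ledoit and Péché (2011), and for individual components by Ding, Li and Yang (2024), Lin and Pan (2024) and Seo (2026). Bernstein et al. (2026) treat the error of the directions for fixed $n$. These results are asymptotic and restrict the spectrum or the growth of $d$, although many allow non-normal data. We assume normality and nothing else. Our results cover tied components, components at the phase transition and components inside the bulk.

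## 2. Finite-sample behavior of principal component scores

### 2.1 Model and assumptions

Let $\mathcal X=[X_1,\dots,X_n]$, $n\ge2$, have independent $N_d(0,\Sigma)$ columns. The matrix $\Sigma=\sum_j\lambda_ju_ju_j^T$ is positive definite and otherwise arbitrary. Centering at the sample mean reduces to this model with $n-1$ in place of $n$.

We write $E_n$ when the sample size needs to be displayed, and $\|\cdot\|_p$ for the $L^p$ norm. The letter $C$ denotes an absolute constant whose value may change. Put
$$a_n=E\chi_n,\qquad \kappa_n=\sqrt{2/\pi}\,/a_n .$$
Then $a_na_{n-1}=n-1$ and $a_n\ge\sqrt{n-1}$. The number $\kappa_n\sim\sqrt{2/(\pi n)}$ is the mean absolute correlation of two independent $N(0,I_n)$ vectors.

### 2.2 Sample and prediction principal component scores

The true scores are $w_j=\mathcal X^Tu_j=\sqrt{\lambda_j}\,z_j$, where the $z_j$ are independent $N(0,I_n)$ vectors. Let
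$$G=\mathcal X^T\mathcal X=\sum_j\lambda_jz_jz_j^T$$
have eigenvalues $\ell_1\ge\dots\ge\ell_n$ and unit eigenvectors $\hat v_1,\dots,\hat v_n$. For $k\le\min(n,d)$, the eigenvalue $\ell_k$ is almost surely simple and positive. Set
$$y_k=\mathcal X\hat v_k,\qquad \hat u_k=y_k/\sqrt{\ell_k},\qquad \theta_k=\hat u_k^T\Sigma\hat u_k .$$
The sample scores are $\hat w_k=\mathcal X^T\hat u_k$. An independent observation $X_*$ has prediction score $\hat w_{k*}=\hat u_k^TX_*$ and true score $w_{j*}=u_j^TX_*$.

The two correlations and the two scale factors are
$$r_{kj}=\frac{\hat w_k^Tw_j}{\|\hat w_k\|\,\|w_j\|},\qquad q_{kj}=\mathrm{Corr}(\hat w_{k*},w_{j*}\mid\mathcal X),$$
$$\rho_{kj}=\frac{\|\hat w_k\|}{\|w_j\|},\qquad \rho^*_{kj}=\sqrt{\frac{\theta_k}{\lambda_j}} .$$
Since $r_{kj}=\rho_{kj}\,\hat u_k^Tu_j$ and $q_{kj}=\hat u_k^Tu_j/\rho_{kj}^*$, the correlations have the same sign, and
$$\rho_{kj}\,\rho^*_{kj}=r_{kj}/q_{kj}.\tag{1}$$

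We usually fix $j$ and write $\lambda=\lambda_j$, $z=z_j$ and $\zeta_k=|z^T\hat v_k|$. Then
$$|r_{kj}|=\frac{\zeta_k}{\|z\|},\qquad |q_{kj}|=\frac{\lambda\zeta_k}{\sqrt{\ell_k\theta_k}}=\frac{\sqrt\lambda\,|u_j^Ty_k|}{\sqrt{y_k^T\Sigma y_k}} .\tag{2}$$

### 2.3 Main results

**Theorem 1.** *For all $n\ge3$, $d$ and $\Sigma$, and all $k\le\min(n,d)$ and $j\le d$,*
$$E\,|r_{kj}-q_{kj}|\le\frac{C\log\log n}{\sqrt n}.$$

By (1), stretching and shrinking cancel whenever the correlation is of larger order than $\log\log n/\sqrt n$. The theorem also covers $k\ne j$. Thus, when nearly tied components are mixed by a large rotation, each entry of the resulting correlation matrix is nearly the same in and out of the sample.

The proof compares both correlations with a statistic of the eigenvalues. Define
$$h_k=\sum_{l\ne k}\frac1{\ell_k-\ell_l},\qquad b_k=\Big\{\sum_{l\ne k}\frac1{(\ell_k-\ell_l)^2}\Big\}^{1/2},$$
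where $l$ runs over $1,\dots,n$, zero eigenvalues included.

We need two ways of enlarging a data set that preserve a given sample component. That component either keeps its position $l$ among the ordered eigenvalues or moves to position $l+1$. In the second case we say that it is *overtaken*.

- **Adding a variable.** Let $e_l$ be the $l$th right singular vector of $\mathcal X-u_jw_j^T$. Add $u_jw_j^T(I-e_le_l^T)$ to this matrix. Let $\xi_l$ be the probability that $e_l$ is overtaken.
- **Adding an observation.** To a sample of size $n-1$, append a draw from $N(0,\Sigma)$ conditioned to be orthogonal to $\hat u_l$. Let $\eta_l=E_{n-1}[\,|q_{lj}|\,;\ \hat u_l\text{ is overtaken}]$.

Set $\xi_0=\eta_0=0$.

**Lemma 1.** *(i) For $k\le\min(n,d)$,*
$$\|\zeta_k(1-\lambda h_k)\|_{3/2}+\|\lambda\zeta_kb_k\|_{3/2}\le C.$$
*(ii) For $k<\min(n,d)$,*
$$E\{\zeta_k(1-\lambda h_k)\}=\sqrt{2/\pi}\,(1-\xi_{k-1}-\xi_k).$$

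For $1\le s<n$, let $O$ be a uniformly distributed $(n-1)\times s$ matrix with orthonormal columns, independent of $\mathcal X$. Put
$$K_k^{(s)}=O^T\mathrm{diag}\{(\ell_k-\ell_l)^{-1}:l\ne k\}\,O,$$
and let $\mathrm{neg}(K)$ be the number of negative eigenvalues of $K$.

**Lemma 2.** *To a sample of size $n-s$, append $s$ independent draws from $N(0,\Sigma)$ conditioned to be orthogonal to $\hat u_k$. For every even measurable $g\ge0$ and $0\le t\le s$,*
$$\begin{aligned}&E_{n-s}[g(y_k);\ \hat u_k\text{ moves to position }k+t]\\&\quad=a_{n-s}\cdots a_{n-1}\,E_n\big[g(y_{k+t})(\ell_{k+t}\theta_{k+t})^{s/2}\,|\det K^{(s)}_{k+t}|;\ \mathrm{neg}(K_{k+t}^{(s)})=t\big].\end{aligned}$$
*An expectation that refers to a nonexistent component is read as zero.*

Lemma 1 relates $h_k$ to $1/\lambda$, and Lemma 2 relates it to $\sqrt{n/(\ell_k\theta_k)}$. Equating these two quantities gives the reciprocity. For mean values the argument is exact. Let
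$$\bar r_{kj}=\frac{E_n(\|w_j\|\,|r_{kj}|)}{E_n\|w_j\|}=\frac{E_n\zeta_k}{a_n},\qquad \bar q_{kj}=E_{n-1}|q_{kj}| .$$
The first is the mean accuracy of the sample scores, weighted by the length of the true score vector. The second is the mean accuracy of leave-one-out prediction scores.

**Theorem 2.** *For all $n$, $d$ and $\Sigma$, and all $k<\min(n,d)$ and $j\le d$,*
$$\bar r_{kj}-\bar q_{kj}=\kappa_n(1-\xi_{k-1}-\xi_k)-\eta_{k-1}-\eta_k .\tag{3}$$
*Moreover,*
$$-C/\sqrt n\le\bar r_{kj}-\bar q_{kj}\le\kappa_n,$$
*and for each $n$ the constant $\kappa_n$ cannot be reduced.*

*Remark 1.* For $k=1$, the weight can be dropped from the upper bound. With $z/\|z\|$ and the other true scores fixed, $\ell_1$ is a convex function of $\lambda\|z\|^2$ with derivative $r_{1j}^2$. Hence $|r_{1j}|$ increases with $\|z\|$, and
$$E_n|r_{1j}|\le\bar r_{1j}\le E_{n-1}|q_{1j}|+\kappa_n .$$

For a separated component, every term on the right of (3) is exponentially small.

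**Corollary 1.** *Let $\lambda_1>\dots>\lambda_m>1$ be fixed, let the other eigenvalues equal $1$, and let $d/n\to\gamma\in(0,\infty)$. If $k\le m$ and $\lambda_k>1+\sqrt\gamma$, then $\bar r_{kk}-\bar q_{kk}=O(e^{-cn})$ for some $c>0$.*

In the normal spiked model, the two means therefore agree to every order in $1/n$.

### 2.4 Failure for a non-normal population

Some distributional assumption is necessary. Let $X=\sqrt d\,Zu_1+\sqrt T\,\epsilon$, where $Z\sim N(0,1)$, $\epsilon\sim N(0,I-u_1u_1^T)$ and $T$ are independent, and $T$ equals $0$ or $n$ with equal probability. As $d\to\infty$,
$$|q_{11}|\to1,\qquad G/d\to zz^T+\mathrm{diag}(T_1,\dots,T_n).$$
The leading eigenvector of the limit has entries proportional to $Z_i/(x-T_i/n)$, where $n^{-1}\sum_iZ_i^2/(x-T_i/n)=1$. As $n\to\infty$, we get $x\to1+2^{-1/2}$ and $r_{11}^2\to(2+\sqrt2)/4<1$.

## 3. Bias-adjusted scores

Consider the adjustment factor
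$$\tilde\rho_k=\Big(\frac1{n-1}\sum_{l\ne k}\frac{\ell_k}{\ell_k-\ell_l}\Big)_+^{1/2}.$$
It is essentially the factor given by the spike estimators of Bai and Ding (2012) and Dey and Lee (2019). In the one-component model of Jung (2022), it has the same limit as the estimator proposed there. The adjusted scores are $\hat w_k/\tilde\rho_k$ and $\tilde\rho_k\hat w_{k*}$. The next result guarantees their scale without a spike model.

**Corollary 2.** *In the setting of Theorem 1, for all $r_0,\varepsilon\in(0,1)$,*
$$P\Big(|r_{kj}|\ge r_0,\ \max\big\{|\tilde\rho_k/\rho_{kj}-1|,\ |\tilde\rho_k\rho^*_{kj}-1|\big\}>\varepsilon\Big)\le\frac{C\log\log n}{\varepsilon r_0\sqrt n}.$$

The comparison of correlations extends, at a slower rate, to any original variable and to the response in a principal component regression.

**Corollary 3.** *Let $(X,Y)$ be jointly normal with mean zero and $\mathrm{Var}(Y)>0$. Let $r_Y$ be the uncentered sample correlation of $\hat w_k$ with $(Y_1,\dots,Y_n)$, and let $q_Y=\mathrm{Corr}(\hat w_{k*},Y_*\mid\mathcal X)$. For $n\ge3$ and $k\le\min(n,d)$,*
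$$E(r_Y-q_Y)^2\le C\log\log n/\sqrt n .$$

## 4. Examples

### 4.1 A direct check of the identity

Take $n=d=2$, $\Sigma=I$ and $k=1$. The direction $\hat u_1$ is uniform and independent of $\ell_1$. Also $\sqrt{\ell_1}=(R_1+R_2)/\sqrt2$ for independent $\chi_2$ variables $R_1,R_2$. Hence $\bar r_{11}=2\sqrt2/\pi$ and $\bar q_{11}=\kappa_2=2/\pi$.

In both enlargements, overtaking occurs when a $\chi_1^2$ variable exceeds an independent $\chi^2_2$ variable. Thus $\xi_1=1-2^{-1/2}$ and $\eta_1=(2/\pi)\xi_1$. Both sides of (3) equal $2(\sqrt2-1)/\pi$.

### 4.2 Sharpness

Take $\Sigma=I$ and let $d\to\infty$ with $n$ fixed. By exchangeability of the $z_j$,
$$E\zeta_k=E\Big(\frac1d\sum_j|z_j^T\hat v_k|\Big),\qquad E|r_{kj}|=E\Big(\frac1d\sum_j\frac{|z_j^T\hat v_k|}{\|z_j\|}\Big).$$
The law of large numbers, applied uniformly over the unit sphere of $\mathbb R^n$, gives $\bar r_{kj}\to\kappa_n$ and $E|r_{kj}|\to\kappa_n$. On the other hand, $Eq_{kj}^2=1/d$ at every sample size. The upper bound of Theorem 2 is therefore attained in the limit, and Theorem 1 cannot hold with a bound of smaller order than $n^{-1/2}$.

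## 5. Discussion

For normal data, computing the components from the observations being scored can change the scale of the scores drastically. It changes their accuracy by little more than chance. The reciprocal factors found in spiked models are instances of this fact.

Three points remain open. We do not know whether the factor $\log\log n$ in Theorem 1 is needed; it comes from one union bound and is absent from Theorem 2. We do not claim that the rate in Corollary 3 is optimal. Finally, we have not treated independent non-normal scores, which Jung (2022) allows. Lemma 1 uses normality only of the $j$th score, but Lemma 2 and the last step in the proof of Theorem 1 use it for the whole population.

## Supplementary Materials

### S1. Proof of Lemma 1

We use two facts about a standard normal vector $x$ of any dimension.

**(F1)** Meyer's inequality (Nualart, 2006, Proposition 1.5.8). If $F$ is a smooth vector field with $\|F\|\le1$ and Jacobian matrix $DF$, then
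$$\|x^TF-\mathrm{tr}\,DF\|_{3/2}\le C\big(1+\big\|\,\|DF\|_F\big\|_{3/2}\big).$$

**(F2)** If $p\not\equiv0$ is a polynomial of degree at most two, then $P(\|\nabla p(x)\|\ge t|p(x)|)\le C/t$.

The second fact and the following argument are due to Kane (2014). Let $x'$ be an independent copy of $x$, and let $f(\phi)=p(x\cos\phi+x'\sin\phi)$. For each $\phi$, the pair $(f,f')$ has the law of $(p(x),x'^T\nabla p(x))$. Also $e^{2i\phi}f(\phi)$ is a polynomial in $e^{i\phi}$ with at most four roots $\alpha$, so
$$|f'/f|\le2+\sum_\alpha|e^{i\phi}-\alpha|^{-1}.$$
Averaging over $\phi$ gives $P(|f'|\ge t|f|)\le C/t$. Given $x$, the event $|x'^T\nabla p|\ge\|\nabla p\|$ has probability at least $0.3$. This proves (F2).

*Step 1: the eigenvector as a function of $z$.* Condition on $N=G-\lambda zz^T$, which is independent of $z$. Let its eigenvalues be $\nu_1\ge\dots\ge\nu_n$, and let $x_1,\dots,x_n$ be the coordinates of $z$ in its eigenbasis. Put $\nu_0=\infty$ and $\mathcal N=\{k-1,k\}\setminus\{0\}$.

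The eigenvalues $\nu_a$, $a\in\mathcal N$, are almost surely simple unless $k=d<n$. We assume that they are simple and obtain bounds uniform in $N$. Part (i) in the remaining case follows by perturbing $N$ and using Fatou's lemma, since $\ell_k$ is simple.

Suppose $x_a\ne0$ for $a\in\mathcal N$, and drop the subscript $k$ from $\ell,\zeta,h,b$. Then $\ell$ is the unique root in $(\nu_k,\nu_{k-1})$ of
$$\lambda\sum_l\frac{x_l^2}{\ell-\nu_l}=1.\tag{S1}$$
The unit eigenvector $v$ with $x^Tv=\zeta>0$ is a smooth function of $x$, with coordinates
$$v_l=\tau_lx_l,\qquad \tau_l=\frac{\lambda\zeta}{\ell-\nu_l}.$$

Let $R$ be the pseudoinverse of $\ell I-G$. First-order perturbation theory gives $\nabla\ell=2\lambda\zeta v$ and $Dv=\lambda R(\zeta I+xv^T)$. Since $Rv=0$,
$$x^Tv-\mathrm{tr}\,Dv=\zeta(1-\lambda h),\qquad \lambda\zeta b\le\|Dv\|_F.\tag{S2}$$
Differentiating the normalization of $(\ell I-N)^{-1}x$ instead gives
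$$Dv=(I-vv^T)\,\mathrm{diag}(\tau)\,(I-2vv^T).$$
The last factor is orthogonal, so
$$\|Dv\|_F^2=\sum_l\tau_l^2(1-v_l^2).\tag{S3}$$
Let $a\in\mathcal N$ index the eigenvalue of $N$ nearest to $\ell$. We bound the term $l=a$ and the other terms separately.

*Step 2: the terms $l\ne a$.* Order the indices by decreasing $|\tau_l|$, starting with $a$. Ties can be resolved so that the first $i$ indices form an interval $I_i$ containing $a$.

Let $\underline x$ be the smallest average of $x_l^2$ over intervals of length at least two that meet $\mathcal N$. With $\tau_{(n+1)}=0$, summation by parts gives
$$1=\sum_l\tau_l^2x_l^2=\sum_i(\tau_{(i)}^2-\tau_{(i+1)}^2)\sum_{l\in I_i}x_l^2\ \ge\ \underline x\sum_{l\ne a}\tau_l^2 .$$
At most $i+1$ intervals of length $i$ meet $\mathcal N$, and $P(\chi^2_i\le i\varepsilon)\le(e\varepsilon)^{i/2}$. Summing over $i\ge2$ gives $P(\underline x\le\varepsilon)\le C\varepsilon$. Thus
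$$P\Big(\sum_{l\ne a}\tau_l^2>t^2\Big)\le C/t^2.$$

*Step 3: the term $l=a$.* Put $\sigma=(1-v_a^2)^{1/2}$ and
$$p_a(x)=1-\lambda\sum_{l\ne a}\frac{x_l^2}{\nu_a-\nu_l}.$$
Equation (S1) can be rewritten as
$$p_a=\frac{v_a^2}{\tau_a\zeta}+\frac{v^T\nabla p_a}{2\tau_a}.$$
Since $\nu_a$ is nearest to $\ell$, we have $|\nu_a-\nu_l|\le2|\ell-\nu_l|$, and hence $\|\nabla p_a\|\ge\sigma/\zeta$. Also $|v^T\nabla p_a|\le\sigma\|\nabla p_a\|$. Therefore
$$|\tau_a|\,\sigma\,|p_a|\le(v_a^2+\sigma^2/2)\|\nabla p_a\|\le\|\nabla p_a\| .$$

If $|\tau_a|\sigma>t$, it follows that $\|\nabla p_a\|\ge t|p_a|$ and that $|x_a|=|v_a/\tau_a|<1/t$. For each fixed $a$ these two events are independent, because $p_a$ does not involve $x_a$. Each has probability at most $C/t$, the first by (F2). Summing over $a\in\mathcal N$, and using (S3) and Step 2, we obtain
$$P(\|Dv\|_F>t)\le C/t^2.$$
In particular, $\|Dv\|_F$ has $L^{3/2}$ norm at most $C$. By (S2), so does $\lambda\zeta b$.

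*Step 4: conclusion of (i).* Write $x^Tv-\mathrm{tr}\,Dv=\sum_l(x_lv_l-\partial_lv_l)$. Each term with $l\in\mathcal N$ is bounded in absolute value by $|x_l|+\|Dv\|_F$. Given $(x_a)_{a\in\mathcal N}$, the field $(v_l)_{l\notin\mathcal N}$ is smooth in the remaining coordinates. Applying (F1) conditionally and integrating bounds the sum of the other terms in $L^{3/2}$.

*Step 5: proof of (ii).* Integrate by parts in each coordinate. The terms $l\notin\mathcal N$ have mean zero. For $a\in\mathcal N$,
$$E(x_av_a-\partial_av_a)=(2\pi)^{-1/2}E\{v_a|_{x_a=0+}-v_a|_{x_a=0-}\}.$$

Let $x_k\to0$ in (S1). If $p_k<0$, the root stays inside $(\nu_k,\nu_{k-1})$ and $v_k\to0$. If $p_k>0$, then $\ell-\nu_k\sim\lambda x_k^2/p_k$ and $v_k-\mathrm{sign}(x_k)\to0$. The jump of $v_k$ is thus $2\cdot1\{p_k>0\}$. In the same way, the jump of $v_{k-1}$ is $-2\cdot1\{p_{k-1}<0\}$.

Finally, setting $x_a=0$ is the enlargement that defines $\xi_a$. By interlacing and the rank-one determinant formula, $e_a$ is overtaken exactly when $p_a<0$. Averaging over $N$ proves (ii). ∎

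### S2. Proof of Lemma 2

We start from a Kac–Rice formula of the kind used for extreme eigenvalues by Kuriki and Takemura (2008), and derive the version we need.

Let $y\sim N(0,\Sigma)$. Given $y$, let the $n-1$ columns of $Y$ be independent draws from $N(0,\Sigma)$ conditioned to be orthogonal to $y$. Put $M=\|y\|^2I-Y^TY$ and $\omega_n=\pi^{n/2}/\Gamma(n/2)$. We claim that, for $F\ge0$ even in its first argument,
$$E_n\sum_{k\le\min(n,d)}F(y_k,\mathcal X\mathcal X^T-y_ky_k^T)=\omega_nE\,\frac{F(y,YY^T)\,|\det M|}{(2\pi y^T\Sigma y)^{(n-1)/2}}.\tag{S4}$$

Let $v$ range over an open hemisphere in $\mathbb R^n$, whose area is $\omega_n$. Complete $v$ smoothly to an orthogonal matrix $(v,Q)$, and consider
$$(v,y,Y)\mapsto\mathcal X=yv^T+YQ^T,\qquad y\ne0,\quad Y^Ty=0 .$$
Almost every $\mathcal X$ has exactly one preimage for each positive eigenvalue of $G$. With $\beta=Q^Tdv$,
$$d\mathcal X\,(v,Q)=\big(dy-Y\beta,\ \ dY+y\beta^T+Y\,dQ^TQ\big).$$

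The part of the second block orthogonal to $y$ contains the free coordinates of $dY$, with identity coefficient. Its part along $y/\|y\|$ is $\|y\|\beta-Y^Tdy/\|y\|$, because $dY^Ty=-Y^Tdy$. The Jacobian is therefore
$$\left|\det\begin{pmatrix}I&-Y\\-Y^T/\|y\|&\|y\|I\end{pmatrix}\right|=\frac{|\det M|}{\|y\|^{n-1}} .$$
The normal density at $\mathcal X$ equals that at $(y,Y)$. On the hyperplane $y^\perp$, the density of each column of $Y$ is $\|y\|(2\pi y^T\Sigma y)^{-1/2}$ times its conditional density. The area formula now gives (S4). The case $n=1$ is immediate.

In (S4), the eigenvalue $\|y\|^2$ has position $1+\mathrm{neg}(M)$. Let $M'$ be the leading block of $M$ of order $n-1-s$, and let $K$ be the trailing $s\times s$ block of $M^{-1}$. Apply (S4) at sample size $n-s$, with the last $s$ columns of $Y$ serving as the appended observations. The left side of the lemma becomes
$$\omega_{n-s}E\Big[\frac{g(y)\,|\det M'|}{(2\pi y^T\Sigma y)^{(n-s-1)/2}};\ \mathrm{neg}(M')=k-1,\ \mathrm{neg}(M)=k+t-1\Big].$$

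Almost surely $M$ and $M'$ are invertible, and the Schur complement identities give
$$\det M'=\det M\,\det K,\qquad \mathrm{neg}(M)=\mathrm{neg}(M')+\mathrm{neg}(K).$$
The law of $Y$ is invariant under right rotations. Hence, given $(y,YY^T)$, the matrix $K$ is a uniformly random compression of $M^{-1}$, as in the definition of $K^{(s)}$. Apply (S4) again at sample size $n$, and use
$$(2\pi)^{s/2}\omega_{n-s}/\omega_n=a_{n-s}\cdots a_{n-1}.\qquad∎$$

### S3. Proof of Theorem 2

We first record a moment calculation. Let $o_1,o_2$ be uniform orthonormal vectors in $\mathbb R^p$, and let $D$ be symmetric with trace zero. Then
$$E(o_1^TDo_1)^2=\frac{2\,\mathrm{tr}D^2}{p(p+2)},\qquad E(o_1^TDo_2)^2=\frac{\mathrm{tr}D^2}{(p-1)(p+2)} .$$
It follows that, given $\mathcal X$,
$$\text{each entry of }(n-1)K^{(s)}_k-h_kI\text{ has mean }0\text{ and variance at most }2b_k^2.\tag{S5}$$

Put $J_k=(n-1)\lambda\zeta_kK_k^{(1)}$. By (S5) and Lemma 1(i),
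$$EJ_k=E(\lambda\zeta_kh_k),\qquad\|J_k-\zeta_k\|_{3/2}\le C.\tag{S6}$$
Apply Lemma 2 with $s=1$ and $g(y_k)=|q_{kj}|$, as given by (2). Since $a_na_{n-1}=n-1$, the cases $t=0$ and $t=1$ read
$$a_n(\bar q_{kj}-\eta_k)=E(J_k)_+,\qquad a_n\eta_k=E(J_{k+1})_- .\tag{S7}$$
These hold for $k\le\min(n-1,d)$, with $J_{d+1}=0$. The second also holds for $k=0$, since $J_1\ge0$.

Thus $EJ_k=a_n(\bar q_{kj}-\eta_k-\eta_{k-1})$. Comparing this with Lemma 1(ii) proves (3), and the upper bound follows. Since $\zeta_l\ge0$, (S6) gives $E(J_l)_-\le C$, so $\eta_{k-1}+\eta_k\le C/\sqrt n$. This proves the lower bound. Sharpness was shown in Section 4.2. ∎

### S4. Proof of Theorem 1

We drop the subscripts $k$ and $j$. We have
$$\big|\,|r|-\zeta/\sqrt n\,\big|\le\big|\,\|z\|/\sqrt n-1\big|,\qquad E(\|z\|/\sqrt n-1)^2\le2/n.\tag{S8}$$
Since $r$ and $q$ have the same sign, it suffices to show that $U=\zeta-\sqrt n|q|$ satisfies $E|U|\le C\log\log n$. We bound $EU_+$ from above and $EU$ from below, and use $|U|=2U_+-U$.

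*Step 1: $EU_+\le C\log\log n$.* Define
$$\Lambda_s=a_{n-s}\cdots a_{n-1}(\ell\theta)^{s/2}\,E[\det K^{(s)};\ K^{(s)}\succ0\mid\mathcal X].$$
Lemma 2 with $g=1$ and $t=0$ gives $E\Lambda_s\le1$. Let $H=\log(1+3\sum_s\Lambda_s)$, where the sum is over $s=1,2,4,\dots$ with $s<n$. Then $Ee^H\le4+3\log_2n$, so $\|H\|_3\le C\log\log n$.

Suppose that $h\ge8b$, and choose a power of two $s$ with $h/(16b)<s\le h/(8b)$. The Cauchy–Schwarz inequality gives $h^2\le(n-1)b^2$, so $s^2\le(n-1)/64$.

Write $(n-1)K^{(s)}/h=I+\mathcal E$. By (S5), both $\|\mathcal E\|_F^2$ and $(\mathrm{tr}\,\mathcal E)^2$ have conditional mean at most $1/32$. With conditional probability at least $3/4$, both are therefore at most $1/4$. On this event $I+\mathcal E\succ0$, and
$$\log\det(I+\mathcal E)\ge\mathrm{tr}\,\mathcal E-\|\mathcal E\|_F^2\ge-3/4 .$$
Since $a_{n-s}\cdots a_{n-1}\ge(n-1-s)^{s/2}$,
$$\Lambda_s\ge\tfrac34e^{-3/4}\Big(1-\frac s{n-1}\Big)^{s/2}\Big(h\sqrt{\frac{\ell\theta}{n-1}}\Big)^s\ge\tfrac13\big(h\sqrt{\ell\theta/n}\big)^s .$$
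Consequently,
$$\sqrt{n/(\ell\theta)}\ge he^{-H/s}\ge h-16Hb .$$

If instead $h<8b$, then trivially $\sqrt{n/(\ell\theta)}\ge h-8b$. In both cases, (2) gives
$$U\le\zeta|1-\lambda h|+(8+16H)\lambda\zeta b .$$
Hölder's inequality and Lemma 1(i) complete the step.

*Step 2: $\sqrt n\,E_n|q|\le E_{n+1}\zeta+C$.* Add the two identities in (S7) at sample size $n+1$. Then use (S6) and $a_{n+1}\ge\sqrt n$.

*Step 3: $E_{n+1}\zeta\le E_n\zeta+C$.* In this step, $\ell_l,\zeta_l,h,b$ refer to a sample of size $n+1$. By rotational invariance, we may take $V=(\hat v_1,\dots,\hat v_{n+1})$ to be Haar distributed and independent of $(\ell_l,z^T\hat v_l)_l$. Condition on the latter, and write the last row of $V$ as $g^T/\|g\|$ with $g$ standard normal.

Delete the last observation. The $k$th eigenvalue becomes the root $\mu\in(\ell_{k+1},\ell_k)$ of
$$\sum_l\frac{g_l^2}{\ell_l-\mu}=0.$$
Its unit eigenvector, padded with a zero, is $\sum_l\alpha_l\hat v_l$, where $\alpha_l\propto g_l/(\ell_l-\mu)$. The root does not depend on the signs of the $g_l$. Averaging over these signs and using Jensen's inequality gives
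$$E_n\zeta_k\ge E_{n+1}(|\alpha_k|\zeta_k).\tag{S9}$$

Suppose that $h>0$, and put $\delta=b/h$, $\Delta=\ell_k-\mu$ and $d_l=(\ell_k-\ell_l)^{-1}$. Since $1-\Delta d_l>0$ for all $l\ne k$,
$$\frac{g_k^2}\Delta=\sum_{l\ne k}\frac{g_l^2d_l}{1-\Delta d_l}\ge\sum_{l\ne k}g_l^2d_l .$$
The last sum has mean $h$ and variance $2b^2$. Outside an event of probability at most $7\delta$, it is at least $h/2$ and $g_k^2\le1/(4\delta)$. In that case $\Delta\le2g_k^2/h$ and $\Delta|d_l|\le\Delta b\le1/2$, so
$$1-|\alpha_k|\le\Big(\sum_{l\ne k}\frac{\alpha_l^2}{\alpha_k^2}\Big)^{1/2}\le\frac{4|g_k|}h\Big(\sum_{l\ne k}g_l^2d_l^2\Big)^{1/2}.$$
The right side has mean at most $4\delta$.

The conditional mean $\epsilon\in[0,1]$ of $1-|\alpha_k|$ therefore satisfies $h\epsilon\le11b$. This inequality is trivial when $h\le0$. Hence
$$\zeta\epsilon\le\zeta|1-\lambda h|+11\lambda\zeta b,$$
and the step follows from (S9) and Lemma 1(i).

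Steps 2 and 3 give $EU\ge-C$. Together with Step 1, this proves the theorem. ∎

### S5. Proofs of the corollaries

*Proof of Corollary 1.* Let $\psi(x)=x+\gamma x/(x-1)$ for $x>1+\sqrt\gamma$, and $\psi(x)=(1+\sqrt\gamma)^2$ otherwise. In this model, $\ell_l/n\to\psi(\lambda_l)$ in probability for $l\le m+1$ (Baik and Silverstein, 2006). The same result applies to $N$, with $\lambda_k$ removed from the spikes.

Singular values are $\sqrt{\lambda_1}$-Lipschitz functions of the $z_j$. By Gaussian concentration, outside an event of probability $O(e^{-cn})$, we have $\ell_1=O(n)$, and $\sqrt{\ell_k}$ is at distance at least $c\sqrt n$ from $\sqrt{\ell_{k\pm1}}$, $\sqrt{\nu_{k-1}}$ and $\sqrt{\nu_k}$. Quantities with index $0$ are omitted.

Setting $x_a=0$ changes each singular value by at most $\sqrt\lambda|x_a|$. It makes the $k$th singular value equal to $\sqrt{\nu_a}$ when $a=k$ and $p_k>0$, and also when $a=k-1$ and $p_{k-1}<0$. Thus $1-\xi_k$ and $\xi_{k-1}$ are exponentially small.

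For $l\in\mathcal N$, (S6), (S7) and Hölder's inequality give
$$\eta_l\le CP(K^{(1)}_{l+1}<0)^{1/3}.$$
Let $B$ be the sum of squares of the first $l$ entries of $O$. Then
$$K_{l+1}^{(1)}\ge\frac{1-B}{\ell_{l+1}}-\frac B{\ell_l-\ell_{l+1}} ,$$
so $K^{(1)}_{l+1}<0$ requires $B>1-\ell_{l+1}/\ell_l$. This has exponentially small probability, because $B\sim\mathrm{Beta}(l/2,(n-1-l)/2)$. Now apply (3). ∎

*Proof of Corollary 2.* We have
$$\frac{\tilde\rho^2}{\rho^2}=\lambda h_+\frac{\|z\|^2}{n-1},\qquad\tilde\rho\rho^*=\frac{\tilde\rho}\rho\cdot\frac rq .$$
It is enough that $\|z\|^2/(n-1)$, $\lambda h$ and $q/r$ all lie within $\varepsilon/10$ of $1$. The first condition fails with probability at most $C/(\varepsilon\sqrt n)$. When it holds and $|r|\ge r_0$,
$$|1-\lambda h|\le\frac{C\zeta|1-\lambda h|}{r_0\sqrt n},\qquad|q/r-1|\le\frac{|r-q|}{r_0}.$$
Apply Markov's inequality with Lemma 1(i) and Theorem 1. ∎

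*Proof of Corollary 3.* After scaling, the response vector is $\sum_{j=0}^d\beta_jz_j$, where $\sum_j\beta_j^2=1$ and $z_0$ is a further independent standard normal vector. Put $q_{k0}=0$ and $\epsilon_j=z_j^T\hat v_k/\sqrt n-q_{kj}$. By (S8), $r_Y-q_Y$ differs from $\sum_j\beta_j\epsilon_j$ by at most $\sqrt{2/n}$ in $L^2$.

Choose the sign of $\hat v_k$ as a function of $G$. Replacing $z_j$ by $-z_j$ then reverses $\epsilon_j$ and fixes the others, so the $\epsilon_j$ are orthogonal in $L^2$. We have $E\epsilon_0^2=1/n$. For $j\ge1$, (S8) and $|r_{kj}-q_{kj}|\le1$ give
$$E\epsilon_j^2\le2E|r_{kj}-q_{kj}|+4/n.$$
Theorem 1 completes the proof. ∎
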